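\documentclass[english,11pt,reqno]{smfart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\Cc}{\mathscr{C}^\infty_{\mathrm{c}}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\HH}{\mathrm{H}}
\renewcommand{\L}{\mathrm{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[]{Smoothness of minimizers for nonconvex generalized Lagrangian functionals
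and nowhere regular critical points --- Application to fractional variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider Lagrangian functionals on a bounded interval that depend on both the left and the right
fractional derivatives of order $\alpha$, or on a derivative and its Hilbert transform. Convexity is not
assumed. The Lagrangian is smooth, has $p$-growth (with $\alpha p>1$ if it depends on the position) and
satisfies the strict Legendre condition attached to these operators. We prove that every local minimizer,
scalar or vector-valued, is of class $\CC^\infty$ at every interior point. We then show that minimality
cannot be replaced by the Euler--Lagrange equation. For every $\alpha$, there is a scalar autonomous
Lagrangian of the same class whose homogeneous Dirichlet problem has infinitely many weak solutions with
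bounded and nowhere continuous fractional derivatives. These solutions are even strict weak local minimizers.
\end{abstract}

\tableofcontents

\section{Introduction}

The fractional calculus of variations began with the work of Riewe \cite{riew}. In its basic problem,
formulated by Agrawal \cite{agra}, the Lagrangian depends on a trajectory and on its left and right
fractional derivatives. The Euler--Lagrange equation of this problem is usually derived for a minimizer
that is assumed to exist and to be regular. \\

Bourdin, Odzijewicz and Torres \cite{bot} addressed existence for Lagrangians involving a general linear
operator. They obtained a minimizer and showed that it solves a generalized Euler--Lagrange equation in a
weak sense. They point to convexity as the main restriction of their theory, and they recover the customary
form of the equation by assuming that the solution is regular enough. This leaves two questions, which
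together form the smooth version of Hilbert's nineteenth problem for these functionals. If convexity is
replaced by the Legendre condition, are minimizers smooth? Are weak solutions smooth? \\

For classical one-dimensional problems with standard growth, both answers are positive, and the Legendre
condition is just convexity in the velocity. For strongly quasiconvex multiple integrals, minimizers are smooth
outside a closed null set \cite{evan}, while weak solutions and weak local minimizers can be nowhere $\CC^1$
\cite{ms,kt,szek}. Less is known in the fractional case. Feng and Sutton \cite{fs} treat Lagrangians with left and
right derivatives by the direct method, and their regularity results concern linear one-sided problems.
Functionals of the Riesz fractional gradient can be translated into local ones, which gives regularity for a
fractional $p$-Laplace equation \cite{sss} and a characterization of lower semicontinuity \cite{ks}. This
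translation does not remove the nonlocality when the two one-sided derivatives enter independently. The partial
regularity theory of \cite{dmn} concerns a different class, built on double integrals. \\

We answer both questions for the left and right derivatives of order $0<\alpha<1$, and for their analogue of
order one, namely $\dot u$ and its Hilbert transform. Here the Legendre condition is much weaker than
convexity: it is a plurisubharmonicity condition, and it allows double wells. Nevertheless, \emph{local
minimizers have no interior singular point at all} (Theorem~\ref{thmreg}). On the other hand, \emph{weak
solutions can be singular at every point}, already for a scalar autonomous Lagrangian (Theorem~\ref{thmwild}). \\

Both proofs merge the two derivatives into one holomorphic function. The Euler--Lagrange equation then says that
a holomorphic curve is attached to a totally real graph. This structure is familiar from Lempert's stationary
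discs \cite{lemp} and from Donaldson \cite{dona}, and the link between minimization over discs and
plurisubharmonicity goes back to Poletsky \cite{pole}. Our main step for minimizers is a variation of time in
the imaginary direction, which shows that the curve has locally finite area. We then remove the singularities
in the spirit of \cite{oh}. For weak solutions, we follow the plan of M\"uller and \v{S}ver\'ak \cite{ms} in its
Baire category form \cite{kirc,ds}, with holomorphic discs in place of rank-one segments. What has to be built is a
strictly subharmonic function whose gradient graph has a polynomial hull with interior. Other totally real discs
with nontrivial hull are known (see \cite{dusi}), and pseudoconcave tubes like the one we use appear in
\cite{br}. \\

Section~\ref{sec2} states the regularity theorem and proves the area estimate, with existence of minimizers as a
by-product. Section~\ref{sec3} shows that weak solutions of finite area are smooth. Section~\ref{sec4} constructs
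the irregular solutions, and Section~\ref{sec5} lists what remains open.

\section{Smoothness of minimizers for a generalized Lagrangian functional}
\label{sec2}

Let $I=(a,b)$ be bounded, $d\geq1$, $1<p<\infty$ and $0<\alpha\leq1$. We write $\jb{x}=(1+|x|^2)^{1/2}$, and the
dot product of $\C^d$ is bilinear. We denote by:
\begin{itemize}
\item $\Cc$ the space of smooth maps $I\to\R^d$ with compact support;
\item $\HH^{s,p}$ the Bessel potential spaces on $\R$, with $\HH^s=\HH^{s,2}$, and $\CC^s_*$ the H\"older--Zygmund spaces;
\item $\HH^{\alpha,p}_0$ the space of $\R^d$-valued $v\in\HH^{\alpha,p}$ vanishing outside $I$. It is the closure of
$\Cc$, and it embeds in the continuous functions if $\alpha p>1$;
\item $Z_\beta$, for $0\leq\beta\leq1$, the Fourier multiplier with symbol $2\xi^\beta\mathbf 1_{\xi>0}$, and $Z=Z_\alpha$.
\end{itemize}
We consider the following operators $K_1,K_2$ and complex numbers $\theta_1,\theta_2$:
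\begin{itemize}
\item if $\alpha<1$, then $K_1=I^{1-\alpha}_{a+}$ and $K_2=-I^{1-\alpha}_{b-}$ are given by the Riemann--Liouville
integrals, and $(\theta_1,\theta_2)=(e^{i\pi\alpha/2},e^{-i\pi\alpha/2})$;
\item if $\alpha=1$, then $K_1$ is the identity, $K_2[f](t)=\frac1\pi\,\mathrm{p.v.}\int_a^b\frac{f(s)}{t-s}\,ds$,
and $(\theta_1,\theta_2)=(i,1)$.
\end{itemize}
Let $B_j=K_j\circ\frac{d}{dt}$. For $\alpha<1$, these are the left and right Caputo derivatives. On $\Cc$, the
operator $B_j$ is the restriction to $I$ of the real multiplier whose symbol is $\theta_j\xi^\alpha$ for $\xi>0$. Hence
\begin{equation}
B_j[v]=\Re(\theta_jZv)\quad\text{on }I,
\end{equation}
and this formula extends $B_j$ to $\HH^{\alpha,p}_0$. On this space, the Caputo and Riemann--Liouville derivatives agree.
Note that $z\mapsto(\Re(\theta_1z),\Re(\theta_2z))$ is a real isomorphism from $\C^d$ onto $(\R^d)^2$. \\

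We fix an affine map $u_0$ carrying the boundary values. For $u=u_0+v$ with $v\in\HH^{\alpha,p}_0$, we set
$B_j[u]=B_j[u_0]+B_j[v]$ and
\begin{equation}
\LL(u)=\int_a^bL(u,B_1[u],B_2[u],t)\,dt,
\end{equation}
where $L(x_1,x_2,x_3,t)$ is of class $\CC^\infty$ on $(\R^d)^3\times[a,b]$. We write $q=(x_2,x_3)$.

\subsection{A Hilbert-type theorem}

\begin{definition}
The problem is said to be \emph{elliptic} if the following conditions hold, where $c,C>0$ may depend on a bound for $|x_1|$:
\begin{itemize}
\item either $\alpha p>1$, or $u_0=0$ and $L$ does not depend on $x_1$;
\item $|D^i_{(x_1,t)}D^j_qL|\leq C\jb q^{p-j}$ for $i+j\leq2$;
\item for every $\eta\in\C^d$, with $\Theta=(\theta_1\eta,\theta_2\eta)$,
\begin{equation}\label{leg}
D_q^2L\,[\Theta,\overline\Theta]\geq c\jb q^{p-2}|\eta|^2 .
\end{equation}
\end{itemize}
\end{definition}

Condition \eqref{leg} is the strict Legendre condition of the problem: its left-hand side is what the second
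variation retains on the oscillations $n^{-\alpha}\chi(t)\Re(\eta e^{int})$ as $n\to\infty$. For $d=1$, it is a lower bound on
\[
\partial_2^2L+2\cos(\pi\alpha)\,\partial_2\partial_3L+\partial_3^2L\quad(\alpha<1),
\qquad \partial_2^2L+\partial_3^2L\quad(\alpha=1).
\]

\begin{definition}
A trajectory $u\in u_0+\HH^{\alpha,p}_0$ is said to be:
\begin{itemize}
\item a \emph{local minimizer} if $\LL(u+\varphi)\geq\LL(u)$ for all $\varphi\in\HH^{\alpha,p}_0$ of small norm;
\item a \emph{weak local minimizer} if this holds whenever $B_1[\varphi]$ and $B_2[\varphi]$ are small in $\L^\infty(I)$;
\item a \emph{weak solution} if, for all $\varphi\in\Cc$,
\begin{equation}\label{gel}\tag{GEL}
\int_a^b\partial_1L\cdot\varphi+\partial_2L\cdot B_1[\varphi]+\partial_3L\cdot B_2[\varphi]\,dt=0 .
\end{equation}
\end{itemize}
\end{definition}

By dominated convergence, a local minimizer of an elliptic problem is a weak solution.

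\begin{theorem}[Hilbert-type theorem]\label{thmreg}
Assume that the problem is elliptic. Then every local minimizer $u$ is of class $\CC^\infty$ on $I$, and so are
$B_1[u]$ and $B_2[u]$. If moreover $L\geq c_0|q|^p-c_1$ for some constants $c_0,c_1>0$, then $\LL$ has a minimizer.
\end{theorem}

In particular, for $\alpha<1$, local minimizers satisfy Agrawal's equation
$\partial_1L+D^\alpha_{b-}[\partial_2L]+D^\alpha_{a+}[\partial_3L]=0$ at every point of $I$.

\begin{example}
Let $d=1$, $p=4$, $\alpha>1/4$ and $k>1$. The Bolza-type Lagrangian
\[
L=x_1^2+(x_2^2-1)^2+(x_3^2+k)^2
\]
is not convex in $x_2$. However, $\partial_2\partial_3L=0$ and $\partial_2^2L+\partial_3^2L=12|q|^2+4(k-1)$. Hence
minimizers exist for all boundary values, and they are smooth on $I$.
\end{example}

The proof of Theorem~\ref{thmreg} occupies the rest of this section and Section~\ref{sec3}, where the problem is
always assumed to be elliptic.

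\subsection{Complex form of the functional}

\begin{lemma}\label{lemnorm}
On $\HH^{\alpha,p}_0$, the norm is equivalent to $\|Zv\|_{\L^p(I)}$.
\end{lemma}

\begin{proof}
The operator $Z$ is bounded from $\HH^{\alpha,p}$ to $\L^p(\R)$. For $\alpha=1$, the converse bound is Poincar\'e's
inequality. For $\alpha<1$, take smooth compactly supported $\chi_1,\chi_2$ with $\chi_1+\chi_2=1$ on $I$,
$\supp\chi_1\subset(-\infty,b)$ and $\supp\chi_2\subset(a,\infty)$. For $v\in\Cc$, we have on $\R$
\[
v=\chi_1\,\big(k_+*(\mathbf 1_IB_1[v])\big)+\chi_2\,\big(k_-*(\mathbf 1_IB_2[v])\big),
\]
where $k_\pm$ is $t_\pm^{\alpha-1}/\Gamma(\alpha)$, smoothly cut off far from $0$. Since $\hat k_\pm$ is a symbol of order
$-\alpha$, convolution with $k_\pm$ maps $\L^p$ to $\HH^{\alpha,p}$.
\end{proof}

For $(x,z,t)\in\R^d\times\C^d\times I$, let us define
\[
F(x,z,t)=L\big(u_0(t)+x,\;B_1[u_0](t)+\Re(\theta_1z),\;B_2[u_0](t)+\Re(\theta_2z),\;t\big),
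\]
so that $\LL(u_0+v)=\int_IF(v,Zv,t)\,dt$. The functions $B_j[u_0]$ are smooth on $I$ and belong to $\L^p(I)$.
Therefore, for $x$ bounded and $t$ in a compact subset of $I$,
\begin{equation}\label{F1}
|D^i_{(x,t)}D_z^jF|\leq C\jb z^{p-j}\quad(i+j\leq2),\qquad
\sum_{j,k}F_{z_j\bar z_k}\eta_j\bar\eta_k\geq c\jb z^{p-2}|\eta|^2 .
\end{equation}
Here $D_z$ is the real differential, while $F_z$ and $F_{z\bar z}$ are Wirtinger derivatives. For $x$ bounded and all
$t\in I$, we also have
\begin{equation}\label{F2}
|D_zF|\leq C(|z|+k_0(t))^{p-1}\quad\text{with }k_0\in\L^p(I).
\end{equation}

Let $v\in\HH^{\alpha,p}_0$ and $h=Zv$. With $P_y=e^{-y|D|}$ the Poisson semigroup, we extend $v$ and $h$ to the upper
half-plane by $U(t,y)=P_yv(t)$ and $h(t,y)=P_yh(t)$. The map $U$ is harmonic, and it is bounded if $\alpha p>1$. The map
$h$ is holomorphic in $t+iy$, and
\begin{equation}\label{point}
|h|\leq Cy^{-1/p},\qquad|h'|\leq Cy^{-1-1/p},\qquad
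|\nabla U(t,y)|\leq C\int_y^\infty(s-y)^{\alpha-1}|h'(t,s)|\,ds .
\end{equation}
The first two bounds follow from H\"older's inequality, with $C$ proportional to $\|h\|_{\L^p}$. The third follows from the identity
$(\partial_t-i\partial_y)U=\Gamma(\alpha)^{-1}\int_y^\infty(s-y)^{\alpha-1}h'(t,s)\,ds$, which is checked by Fourier transform.
We set
\[
V=\jb h^{p/2},\qquad E=\jb h^{p/2-1}|h'|,\qquad\ell=V(1+|\nabla U|),\qquad\Lambda(t,y)=F(U,h,t).
\]
If $\alpha p\leq1$, then $F$ does not depend on $x$ and we set $\ell=V$ instead. By the maximal theorem,
$V_*(t)=\sup_{y>0}V(t,y)$ belongs to $\L^2(I)$. Since $U$ and $t$ are harmonic and $h$ is holomorphic, \eqref{F1} gives
$\Delta\Lambda\geq4cE^2-CE\ell-C\ell^2$. Thus, for $t$ in a compact subset of $I$,
\begin{equation}\label{lap}
|\Lambda|\leq CV_*^2,\qquad\Delta\Lambda\geq cE^2-C\ell^2 .
\end{equation}
The next lemma allows us to absorb the term $\ell^2$ on each vertical line.

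\begin{lemma}\label{lemhardy}
Let $\tau>0$. There exist $y_0\in(0,1]$ and $C$, depending on $v$ only through a bound for its norm, such that
\[
\int_0^{y_0}m(y)\,\ell(t,y)^2\,dy\leq\tau\int_0^{y_0}m(y)\,E(t,y)^2\,dy+C\eps V_*(t)^2
\]
for every $t$, every $\eps>0$ and every nondecreasing $m:(0,y_0)\to[0,\eps]$.
\end{lemma}

\begin{proof}
We may assume that $\alpha p>1$, and we omit $t$. For $y<y_0$, the part $s>y_0$ of the integral in \eqref{point} is at most
$C\int_{y_0}^\infty(s-y_0)^{\alpha-1}s^{-1-1/p}ds<\infty$. For $y<s<y_0$, we have $V(y)\leq V(s)+\frac p2\int_y^sE$ and
$V|h'|=\jb hE$. Hence
\[
V(y)|h'(s)|\leq Cs^{-1/p}E(s)+Cs^{-1-1/p}\int_y^sE(r)\,dr .
\]
We multiply by $(s-y)^{\alpha-1}$ and integrate in $s$. In the last term, we use $(s-y)^{\alpha-1}\leq(r-y)^{\alpha-1}$ and
Fubini's theorem. This gives
\[
\ell(y)\leq C_1y_0^{\alpha-1/p}\int_y^{y_0}(s-y)^{\alpha-1}s^{-\alpha}E(s)\,ds+CV_*,
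\]
where $C_1$ does not depend on $y_0$. By Minkowski's inequality, the operator
$f\mapsto\int_y^\infty(s-y)^{\alpha-1}s^{-\alpha}f(s)\,ds$ has norm at most
$\int_1^\infty(s-1)^{\alpha-1}s^{-\alpha-1/2}ds<\infty$ on $\L^2(0,\infty)$. Since $m(y)\leq m(s)$, it suffices to apply this to
$f=\sqrt m\,E\,\mathbf 1_{(0,y_0)}$ and to take $y_0$ small.
\end{proof}

\subsection{Variation of time in the imaginary direction}

Let $\chi=\psi^2$, where $\psi:I\to[0,1]$ is smooth with compact support. We are going to replace $t$ by
$t+i\eps\chi(t)$, that is, to apply the operator
\[
S_\eps f(t)=(P_{\eps\chi(t)}f)(t),\qquad0<\eps\leq1 .
\]
We first compute the gain in energy.

\begin{proposition}\label{propgain}
There exist $y_0,c,C>0$, depending on $v$ only through a bound for its norm, such that for $0<\eps<y_0$:
\begin{equation}\label{gain}
\int_I\Lambda(t,0)-\Lambda(t,\eps\chi(t))\,dt\geq c\iint_{I\times(0,y_0)}\min(y,\eps\chi)\,E^2-C\eps .
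\end{equation}
\end{proposition}

\begin{proof}
Take the constants of \eqref{lap} on $\supp\chi$, and take $y_0$ from Lemma~\ref{lemhardy} with $\tau=c/(2C)$. For
$0<\delta<y_0-\eps$, let $m=\min((y-\delta)_+,\eps\chi(t))$ and $y_1(t)=\delta+\eps\chi(t)$. Integration by parts on
$I\times(0,y_0)$ gives
\begin{align*}
\iint m\,\Lambda_{yy}&=\int_I\Lambda(t,\delta)-\Lambda(t,y_1)\,dt+\eps\int_I\chi\,\Lambda_y(t,y_0)\,dt,\\
\iint m\,\Lambda_{tt}&=-\eps\int_I\chi'\int_{y_1}^{y_0}\Lambda_t\,dy\,dt
=\eps\int_I\chi''\int_{y_1}^{y_0}\Lambda\,dy\,dt-\eps^2\int_I(\chi')^2\Lambda(t,y_1)\,dt .
\end{align*}
By \eqref{point} and \eqref{lap}, the terms carrying a factor $\eps$ are $O(\eps)$, uniformly in $\delta$. Adding the two
lines and using \eqref{lap} and Lemma~\ref{lemhardy}, we obtain
\[
\int_I\Lambda(t,\delta)-\Lambda(t,y_1)\,dt\geq\frac c2\iint mE^2-C\eps .
\]
We let $\delta\to0$, by dominated convergence on the left and monotone convergence on the right.
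\end{proof}

To use this gain, we need to know that $S_\eps h$ is close to $ZS_\eps v$.

\begin{lemma}\label{lemcomm}
We have $S_\eps v\in\HH^{\alpha,p}_0$ and $\|ZS_\eps v-S_\eps Zv\|_{\L^p(\R)}\leq C\eps\|v\|_{\HH^{\alpha,p}}$.
\end{lemma}

\begin{proof}
Let $S^r_{1,1/2}$ be the class of symbols with $|\partial_t^j\partial_\xi^k\sigma|\leq C_{jk}\jb\xi^{r-k+j/2}$. We use two
standard facts \cite[Chapters 7 and 13]{tayl}, both uniform on bounded sets of symbols. If $\sigma\in S^r_{1,1/2}$, then
$\sigma(t,D)$ maps $\HH^{s+r,p}$ to $\HH^{s,p}$ for all real $s$. If also $\mu\in S^{r'}_{1,1/2}$, then $\mu(t,D)\sigma(t,D)$ has symbol
$\mu\sigma-i\,\partial_\xi\mu\,\partial_t\sigma$ modulo $S^{r+r'-1}_{1,1/2}$.

Write $S_\eps=1+\eps T$, so that
\[
Tf(t)=\chi(t)\int_0^1(\partial_yP_yf)(t)\big|_{y=s\eps\chi(t)}\,ds .
\]
Let $\beta(\xi)$ be a smooth cut-off equal to $1$ near $0$. Split $T=T'+T''$ and $Z=Z'+Z''$, with $T'=T\beta(D)$ and
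$Z'=Z\beta(D)$. The operators $T'$ and $Z'$ map any $\HH^{s,p}$ to any $\HH^{s',p}$, uniformly in $\eps$. For $T'$, this holds
because $P_y\beta(D)f$ has bounded derivatives of all orders on $\{y\geq0\}$. The symbol $\sigma$ of $T''$ satisfies
\[
\sigma=-(1-\beta)\chi|\xi|\int_0^1e^{-s\eps\chi|\xi|}ds,\qquad
\partial_t\sigma=-(1-\beta)\chi'|\xi|e^{-\eps\chi|\xi|}.
\]
Now $e^{-\eps\chi|\xi|}$ is a Schwartz function of $\psi(t)\sqrt{\eps|\xi|}$. This form is preserved by $\xi\partial_\xi$, and each
$t$-derivative costs at most a factor $C\jb\xi^{1/2}$. Hence $\sigma$ and $\partial_t\sigma$ are both bounded in $S^1_{1,1/2}$. Since
$Z''$ is a multiplier with a smooth symbol of order $\alpha$, the symbol of $[Z'',T'']$ is bounded in $S^\alpha_{1,1/2}$. Therefore
$[Z,T]$ is bounded from $\HH^{\alpha,p}$ to $\L^p$ uniformly in $\eps$, which is the estimate.

Finally, $S_\eps$ is bounded on $\L^p$ by the maximal theorem, so $S_\eps v$ and $|D|^\alpha S_\eps v=\Re ZS_\eps v$ belong to $\L^p$.
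Moreover $S_\eps v=v$ outside $\supp\chi$.
\end{proof}

\subsection{Finite area and existence of minimizers}

For functions on the half-plane, the subscript ``$\loc$'' will mean: on $J\times(0,1)$ for every interval $J\Subset I$. In
particular, it refers to estimates that hold up to the real axis.

\begin{proposition}\label{proparea}
If $u_0+v$ is a local minimizer, then $E\in\L^2_\loc$.
\end{proposition}

\begin{proof}
By dominated convergence, $S_\eps v\to v$ and $S_\eps h\to h$ in $\L^p$. By Lemma~\ref{lemcomm}, $S_\eps v\to v$ in
$\HH^{\alpha,p}_0$. For small $\eps$, minimality, Lemma~\ref{lemcomm} and \eqref{F2} then give
\[
\int_I\Lambda(t,0)\,dt\leq\int_IF(S_\eps v,ZS_\eps v,t)\,dt\leq\int_I\Lambda(t,\eps\chi(t))\,dt+C\eps .
\]
By \eqref{gain}, $\iint_{y<y_0}\min(y/\eps,\chi)E^2\leq C$. Letting $\eps\to0$, we get $\iint_{y<y_0}\chi E^2\leq C$. Since $\chi$ is
arbitrary and $E$ is bounded for $y\geq y_0$, the result follows.
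\end{proof}

\begin{proof}[Proof of the existence statement in Theorem~\ref{thmreg}]
We may assume that $L\geq0$. By Lemma~\ref{lemnorm}, a minimizing sequence $u_0+v_n$ is bounded, so we may assume that
$v_n\rightharpoonup v$. The associated functions $\Lambda_n$ converge to $\Lambda$ at every point with $y>0$. By \eqref{gain} and
Fatou's lemma,
\[
\inf\LL\geq\int_{\{\chi>0\}}\Lambda(t,\eps\chi(t))\,dt-C\eps .
\]
We let $\eps\to0$, again by Fatou's lemma, and then let $\{\chi>0\}$ exhaust $I$. This gives $\inf\LL\geq\LL(u_0+v)$.
\end{proof}

\section{Regularity of weak solutions with finite area}
\label{sec3}

In view of Proposition~\ref{proparea}, the following result completes the proof of Theorem~\ref{thmreg}.

\begin{proposition}\label{propsmooth}
If $u_0+v$ is a weak solution and $E\in\L^2_\loc$, then $v$ and $h$ are of class $\CC^\infty$ on $I$.
\end{proposition}

We work under these assumptions throughout the section. We use two standard consequences of pseudolocality, valid for
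$f\in\L^r(\R)$ with $1<r<\infty$:
\begin{itemize}
\item if $|D|^\alpha f$ is locally in $\HH^s$ (resp. $\CC^s_*$) on $I$, then $f$ is locally in $\HH^{s+\alpha}$ (resp. $\CC_*^{s+\alpha}$) on $I$;
\item if $f$ is locally in $\HH^s$ on $I$ for some $s>1/2$, then the gradient of its Poisson extension is in $\L^{2+\delta}_\loc$ for some $\delta>0$.
\end{itemize}

\subsection{The Euler--Lagrange equation in the half-plane}

Let $G=F_z(v,h,t)$ on $I$ and $G=0$ elsewhere. By \eqref{F2}, $G\in\L^{p'}(\R)$ with $p'=p/(p-1)$. We write
\[
G=g+\rho,\qquad g=iZ_0(\Im G).
\]
Then $\rho$ is real-valued and $g$ has its spectrum in $[0,\infty)$, so that $\int_\R g\cdot Z\varphi=0$ for $\varphi\in\Cc$. Equation
\eqref{gel} reads $\int_IF_x\cdot\varphi+2\Re(G\cdot Z\varphi)\,dt=0$, that is,
\begin{equation}\label{rho}
2|D|^\alpha\rho=-F_x(v,h,t)\quad\text{on }I.\qquad\text{Recall also that }|D|^\alpha v=\Re h .
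\end{equation}
We extend $g$ and $\rho$ by the Poisson integral. The extension of $g$ is holomorphic. Let us define
\[
w=F_z(U,h,t)-g-\rho,\qquad\omega=\jb h^{1-p/2},\qquad\tilde w=\omega w,\qquad\kappa=\frac{|h'|}{\jb h}\leq E .
\]
With $\bar\partial=\frac12(\partial_t+i\partial_y)$, the chain rule and \eqref{F1} give, locally in $t$,
\begin{equation}\label{dbar}
\bar\partial w=F_{z\bar z}\,\overline{h'}+\omega^{-1}R,\qquad|R|\leq C\ell+\omega|\nabla\rho|,\qquad
|\bar\partial\tilde w|\leq C(E+|R|+\kappa|\tilde w|).
\end{equation}

\begin{lemma}\label{lemlower}
We have $R\in\L^{2+\delta}_\loc$ for some $\delta>0$. The extension of $\tilde w$ by zero to $\{y<0\}$ is locally in $\W^{1,s}$ on
$I\times\R$ for every $1<s<2$.
\end{lemma}

\begin{proof}
Since $|\nabla V|\leq CE$, we have $V\in\W^{1,2}_\loc$. By Sobolev's embedding, every power of $\jb h$ is in $\L^1_\loc$. As
$|h'|=\omega E$, it follows that $h\in\W^{1,s}_\loc$ for all $s<2$. The trace of such a function is locally in $\HH^\sigma$ for all
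$\sigma<1/2$. By \eqref{rho} and the two facts recalled above, $\nabla U$, and hence $\ell$, is in $\L^{2+\delta}_\loc$ for some $\delta>0$.

The gradient of $F_x(U,h,t)$ is bounded by $CV(E+\ell)$, so this function is also in $\W^{1,s}_\loc$ for all $s<2$. The same
argument then applies to $\nabla\rho$, which proves the claim on $R$.

By dominated convergence, $w(\cdot,y)\to0$ in $\L^1(J)$ as $y\to0$, for $J\Subset I$. Hence $\bar\partial$ commutes with the extension
of $w$ by zero. By \eqref{dbar} and the ellipticity of $\bar\partial$, this extension is locally in $\W^{1,s}$ for all $s<2$. The same is
true of the even extension of $\omega$, since $|\nabla\omega|\leq C\kappa\omega$, and therefore of the product.
\end{proof}

\subsection{H\"older continuity}

We need a pointwise bound, obtained by the usual point-picking argument.

\begin{lemma}\label{lempick}
There exist absolute constants $\delta_0,C>0$ with the following property. If $D$ is a closed disc in $\{y>0\}$ with center $\zeta_0$ and
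radius $r$, and if $\|\kappa\|_{\L^2(D)}\leq\delta_0$, then $r\kappa(\zeta_0)\leq C\|\kappa\|_{\L^2(D)}$.
\end{lemma}

\begin{proof}
Let $N$ be the maximum of $(r-|\zeta-\zeta_0|)\kappa(\zeta)$ on $D$, attained at $\zeta_1$. We may assume that $N>0$. On the disc with center
$\zeta_1$ and radius $\min(N/2,1)/\kappa(\zeta_1)$, we have $\kappa\leq2\kappa(\zeta_1)$. Since $|\nabla\log\jb h|\leq\kappa$, we also have
$\jb h\leq e^2\jb{h(\zeta_1)}$ there. The sub-mean value inequality for $|h'|^2$ on this disc gives
$\pi\min(N/2,1)^2\leq e^4\|\kappa\|^2_{\L^2(D)}$. For $\delta_0$ small, this bounds $N\geq r\kappa(\zeta_0)$ as required.
\end{proof}

\begin{lemma}\label{lemholder}
The function $h$ is locally H\"older continuous on $I$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lempick} with $r=y/2$, we have $y\kappa(t,y)\to0$ as $y\to0$, locally uniformly in $t$. Fix $J\Subset I$. Let $\phi$ be a real
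cut-off function supported in a disc centered on $J$, of radius at most $r_0$. For $3/2\leq s<2$, the Calder\'on--Zygmund and Hardy
inequalities give
\[
\|\nabla(\phi\tilde w)\|_{\L^s}\leq C\|\bar\partial(\phi\tilde w)\|_{\L^s},\qquad
\|\phi\tilde w/y\|_{\L^s}\leq3\|\nabla(\phi\tilde w)\|_{\L^s},
\]
with $C$ independent of $s$. These norms are finite by Lemma~\ref{lemlower}. If $r_0$ is small, the term
$\kappa|\tilde w|=(y\kappa)|\tilde w|/y$ of \eqref{dbar} can thus be absorbed. Letting $s\to2$, we obtain
\begin{equation}\label{cac1}
\|\nabla(\phi\tilde w)\|_{\L^2}+\|\phi\tilde w/y\|_{\L^2}\leq C\big(\|\phi E\|_{\L^2}+\|\phi R\|_{\L^2}+\|\tilde w\nabla\phi\|_{\L^2}\big).
\end{equation}

Next, $|w||h'|=|\tilde w|E$, so $\phi^2|w||h'|/y$ is integrable by \eqref{cac1}. Hence $\int\phi^2|w||h'|\,dt$ tends to $0$ along a
sequence of heights $y\to0$, and Stokes' formula gives
\[
0=\iint_{y>0}\bar\partial(\phi^2\,w\cdot h')=\iint_{y>0}\phi^2\,\bar\partial w\cdot h'+2\phi\,\bar\partial\phi\;w\cdot h' .
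\]
By \eqref{dbar} and \eqref{F1}, $\Re(\bar\partial w\cdot h')\geq cE^2-|R|E$. Consequently,
\begin{equation}\label{cac2}
\|\phi E\|_{\L^2}\leq C\big(\|\phi R\|_{\L^2}+\|\tilde w\nabla\phi\|_{\L^2}\big).
\end{equation}

Let $Q(r)$ be the integral of $E^2+|\nabla\tilde w|^2$ over the upper half-disc of radius $r$ centered at $t_0\in J$. Choose $\phi=1$ on the
disc of radius $r$, supported in the disc of radius $2r$, with $|\nabla\phi|\leq C/r$. Since $\tilde w$ vanishes on the lower half of the annulus
between them, Poincar\'e's inequality gives $\|\tilde w\nabla\phi\|_{\L^2}^2\leq C(Q(2r)-Q(r))$. From \eqref{cac1}, \eqref{cac2} and
Lemma~\ref{lemlower}, we deduce
\[
Q(r)\leq C\big(Q(2r)-Q(r)\big)+Cr^{\delta'}
\]
for some $\delta'>0$. Adding $CQ(r)$ to both sides and iterating (Widman's hole filling \cite{widm}), we get $Q(r)\leq Cr^{2\beta}$ for
some $\beta\in(0,1)$, uniformly in $t_0\in J$.

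Lemma~\ref{lempick} now gives $\kappa\leq Cy^{\beta-1}$ above $J$. Integrating in $y$, we see that $\log\jb h$ is bounded there. Hence
$|h'|\leq Cy^{\beta-1}$, and $h$ is $\beta$-H\"older on $J$.
\end{proof}

\subsection{Higher regularity}

We use Bony's paraproduct $T_Af=\sum_j\big(\sum_{k\leq j-3}\Delta_kA\big)\Delta_jf$, where the $\Delta_j$ are Littlewood--Paley blocks. The
following facts hold for noninteger $s>0$ \cite{bony}:
\begin{itemize}
\item if $f\in\CC^s_*$ and $\Psi$ is smooth, then $\Psi(f)-T_{D\Psi(f)}f\in\CC_*^{2s}$;
\item if $A,A'\in\CC^s_*$, then $T_A$ is bounded on every $\CC^r_*$, and $T_AT_{A'}-T_{AA'}$ maps $\CC^s_*$ to $\CC_*^{2s}$;
\item if $A$ is smooth with compact support and $f\in\CC^s_*$, then $T_Af-Af$ belongs to every $\CC^r_*$.
\end{itemize}
Let $\Pi$ be a multiplier whose symbol is smooth, equal to $1$ near $-\infty$ and to $0$ near $+\infty$. A paraproduct preserves the sign of high
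frequencies, so it commutes with $\Pi$ up to a smoothing operator.

\begin{proof}[Proof of Proposition~\ref{propsmooth}]
Suppose that $h$ is locally in $\CC^s_*$ on an open interval $J\subset I$, with $s>0$ noninteger. By \eqref{rho}, $v$ and then $\rho$ are locally
in $\CC_*^{s+\alpha}$ on $J$. We write $\equiv$ for equality modulo $\CC_*^{s+\min(s,\alpha)}$. Take cut-offs $\chi,\chi_1$ supported in $J$, with
$\chi_1=1$ near $\supp\chi$, and let $h_1=\chi_1h$. Let $N=F_{zz}$ and $M=F_{z\bar z}$, evaluated at $(v,h,t)$. The first fact gives
\[
\chi g\equiv\chi G\equiv T_{\chi N}h_1+T_{\chi M}\overline{h_1}.
\]
Since $g$ and $h$ have their spectrum in $[0,\infty)$, we have $\Pi(\chi g)\equiv0$, $\Pi h_1\equiv0$ and $\Pi\overline{h_1}\equiv\overline{h_1}$.
Applying $\Pi$, we find $T_{\chi M}\overline{h_1}\equiv0$. The matrix $M$ is invertible by \eqref{F1}, and applying $T_{\chi M^{-1}}$ gives
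$\chi^2\bar h\equiv0$.

Thus $h$ is locally in $\CC_*^{s+\min(s,\alpha)}$ on $J$. Starting from Lemma~\ref{lemholder} and iterating, we conclude that $h$ is smooth on $I$.
So is $v$, by \eqref{rho}.
\end{proof}

\section{Nowhere regular solutions of the Euler--Lagrange equation}
\label{sec4}

Minimality was used only to obtain the equation and the finiteness of the area. We now show that the equation alone implies no continuity.

\begin{theorem}\label{thmwild}
Let $0<\alpha\leq1$, $1<p<\infty$, $d=1$ and $u_0=0$. There exists a smooth Lagrangian $L=L(x_2,x_3)$, satisfying all the assumptions of
Theorem~\ref{thmreg}, for which \eqref{gel} has infinitely many weak solutions $u\in\HH^{\alpha,p}_0$ such that:
\begin{itemize}
\item $B_1[u]$ and $B_2[u]$ are bounded, and each has essential oscillation at least $1$ on every subinterval of $I$;
\item $u$ is a strict weak local minimizer of $\LL$.
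\end{itemize}
\end{theorem}

\subsection{Construction of the Lagrangian}

By a \emph{disc in} an open set $\UU\subset\C^2$, we mean a map $A$, holomorphic near the closed unit disc, which sends this disc into $\UU$.

\begin{proposition}\label{propgeo}
There exist a smooth $f:\C\to\R$, a compact $\Sigma\subset\C$ and a bounded connected open set $\UU\subset\C^2$ containing $(0,0)$ such that, with
$\KK=\{(z,f_z(z)):z\in\Sigma\}$:
\begin{itemize}
\item[(a)] $|D^jf|\leq C\jb z^{p-j}$ for $j\leq2$, $\Delta f\geq c\jb z^{p-2}$ and $f\geq c|z|^p-C$;
\item[(b)] the real Hessian of $f$ is positive definite on $\Sigma$;
\item[(c)] the projection of $\UU$ on the first coordinate contains a circle of radius $2$;
\item[(d)] for every $\eta>0$, there is $\delta>0$ such that every $P\in\UU$ with $\dist(P,\KK)>\eta$ equals $A(0)$ for some disc $A$ in $\UU$ with $|A'(0)|\geq\delta$.
\end{itemize}
\end{proposition}

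The set $\UU$ will be a tube over the plane minus two points, whose three ends are closed by caps resting on $\KK$. The \emph{ends} are the
regions $0<|\zeta|<1/2$, where $\zeta=z-1$, $\zeta=z+1$ or $\zeta=1/z$. In each of them, we set $s=\log\zeta$ (modulo $2\pi i$) and $x=\Re s$. Let
\[
f_0=4\log|z^2-1|,\qquad\phi=-\tfrac34\log|z^2-1|+\tfrac18\log(1+|z|^2).
\]
We fix a smooth function $\gamma:\C\setminus\{\pm1\}\to\C$ equal to $\partial_zf_0-ds/dz$ in each end. In particular, $\gamma$ is holomorphic in the
ends. For $M\geq1$, let
\[
\TT_M=\{(z,w):z\neq\pm1,\ |w-\gamma(z)|<Me^{\phi(z)}\}.
\]

\begin{lemma}\label{lemtube}
If $M$ is large enough, every $(z_0,w_0)\in\TT_M$ lies on a holomorphic graph over $|z-z_0|\leq r$ contained in $\TT_M$. The radius $r>0$ is
independent of $w_0$ and locally uniform in $z_0$.
\end{lemma}

\begin{proof}
Let $\xi=z-z_0$ and $\Psi=\phi(z_0)+2\phi_z(z_0)\xi+\phi_{zz}(z_0)\xi^2$. Since $\Delta\phi>0$, we have $\phi\geq\Re\Psi+\nu|\xi|^2$ for $|\xi|\leq r$,
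with $\nu,r>0$ locally uniform in $z_0$. Let $X=(w_0-\gamma(z_0))e^{-\phi(z_0)}$, so that $|X|<M$. If $z_0$ lies in an end with $|\zeta|<1/4$, we take
the graph $w=\gamma+Xe^\Psi$, with $r$ small enough to stay in this end.

The remaining points $z_0$ form a compact set independent of $M$, on which the following estimates are uniform. Write
$(\gamma-\gamma(z_0))e^{-\Psi}=k_1\xi+k_2\bar\xi+O(|\xi|^2)$. Choose $\tau$ with $|\tau|=1$ and $\tau\bar X=X$, and take
\[
w=\gamma(z_0)+e^\Psi\big(X+(k_1+\tau\bar k_2)\xi\big).
\]
Then $(w-\gamma)e^{-\Psi}=X+(\tau\bar k_2\xi-k_2\bar\xi)+O(|\xi|^2)$, and $\bar X(\tau\bar k_2\xi-k_2\bar\xi)$ is purely imaginary. Hence
\[
|w-\gamma|^2e^{-2\Re\Psi}\leq|X|^2+CM|\xi|^2<M^2e^{2\nu|\xi|^2}
\]
as soon as $2\nu M\geq C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propgeo}]
Replacing $f$ by $f(z+z_*)-2\Re(w_*z)$ translates $\KK$ by $-(z_*,w_*)$. We may therefore disregard the requirement $(0,0)\in\UU$. \\

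\emph{The parameters.} Above an end, we use the holomorphic coordinates $s$ and $\mu=(w-\gamma)\,dz/ds$. There, $\TT_M$ is given by
$|\mu|<\varrho:=Me^\phi|dz/ds|$. By the choice of $\phi$, there is an absolute constant $C_0$ such that, in all three ends,
\[
C_0^{-1}Me^{x/4}\leq\varrho\leq C_0Me^{x/4}.
\]
Fix $T>2$ with $e^{(T-2)/4}\geq8TC_0^2$, and define $x_0$ by $C_0Me^{(x_0+1)/4}=1/(8T)$. Then $x_0\to-\infty$ as $M\to\infty$. We take $M$ large, so that
Lemma~\ref{lemtube} applies and $x_0+T+1<-\log2$. \\

\emph{The function.} In each end, choose a smooth $\psi(x)$ with $\psi=0$ for $x\geq x_0+1$, $\psi''>0$ for $x<x_0+1$, and
\[
\psi'(x)=-2+12(x-x_0)\quad\text{for }|x-x_0|\leq1/12 .
\]
We also require that, near $x=-\infty$, $\psi'=-4+e^{2x}$ in the ends at $\pm1$ and $\psi'=-e^{-px}$ in the end at infinity. These conditions are
compatible, since $\psi'$ runs from $-3$ to $-1$ on the middle interval.

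Let $f_1$ be the sum of $f_0$ and the three functions $\psi(\log|\zeta|)$. Up to constants, $f_1=4\log|z\pm1|+\frac12|z\mp1|^2$ near $\pm1$, and
$f_1=f_0+|z|^p/p$ near infinity. Thus $f_1$ is smooth and subharmonic on $\C$, and $\Delta f_1>0$ wherever $|\zeta|<e^{x_0+1}$. Let $\chi_0$ be a smooth
function equal to $0$ on the three regions $|\zeta|\leq e^{x_0+1/4}$ and to $1$ outside the three regions $|\zeta|<e^{x_0+1/2}$. For $\delta_1>0$ small,
$f=f_1+\delta_1\chi_0|z|^2$ satisfies (a).

Let $\Sigma$ be the union of the three annuli $|x-x_0|\leq1/12$. Near each of them, $f$ is the sum of a radial function $H(\log r)$ and a remainder.
At $\pm1$, we have $r=|z\mp1|$ and the remainder is $4\log|z\pm1|$. At infinity, we have $r=|z|$ and the remainder is $4\log|1-z^{-2}|$. On $\Sigma$, we
have $H''=12$, with $H'\in[1,3]$ in the first case and $H'\in[9,11]$ in the second. The Hessian of the radial part has eigenvalues $H'/r^2$ and
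$(H''-H')/r^2$, both at least $r^{-2}$. The Hessian of the remainder is $o(r^{-2})$ as $x_0\to-\infty$. So (b) holds for $M$ large.

On $\KK$, we have $\mu=1+\psi'/2=6(x-x_0)$. In terms of the holomorphic coordinate $\sigma=s-x_0-\mu/6$, this means that, above each end,
\[
\KK=\{\Re\sigma=0,\ \mu\in[-\tfrac12,\tfrac12]\}.
\]

\emph{The open set.} For $\lambda>0$, let
\[
\mathcal E(\lambda)=\{\beta\cosh(\lambda/T+i\vartheta):0\leq\beta<\tfrac12,\ \vartheta\in\R\}.
\]
This is the open ellipse with semi-axes $\frac12\cosh(\lambda/T)$ and $\frac12\sinh(\lambda/T)$. Above each end, we define the cap
\[
\mathcal C=\{0<\Re\sigma<T,\ \mu\in\mathcal E(\Re\sigma)\}.
\]
On $\overline{\mathcal C}$, we have $|\mu|<1$ and $|x-x_0-\Re\sigma|<1/6$, so $\overline{\mathcal C}$ is compact and does lie above the end. Let $\TT$ be
$\TT_M$ with the three parts $\{x\leq x_0+1\}$ removed, and let $\UU$ be the union of $\TT$ and the three caps. These pieces overlap as follows.
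\begin{itemize}
\item[(i)] The points of $\overline\TT$ with $x=x_0+1$ lie in $\mathcal C$. Indeed, they satisfy $|\mu|\leq1/(8T)$ and $1/2<\Re\sigma<3/2$, while
$\frac12\sinh(\Re\sigma/T)>1/(4T)$.
\item[(ii)] The points of $\overline{\mathcal C}$ with $\Re\sigma=T$ lie in $\TT$. Indeed, they satisfy $x>x_0+T-1$, so that
$\varrho\geq e^{(T-2)/4}/(8TC_0^2)\geq1>|\mu|$.
\item[(iii)] The points of $\overline{\mathcal C}$ with $\Re\sigma=0$ lie in $\KK$.
\end{itemize}
The set $\UU$ is open and bounded, it is connected by (i), and its projection contains the circle $|z|=2$. \\

\emph{The discs.} By compactness, it suffices to prove (d) for the points of $\UU$ near a given $P_0\in\overline\UU\setminus\KK$, with $\delta$ depending
on $P_0$. If $P_0\in\UU$, small affine discs will do. Assume that $P_0\notin\UU$.

If $P_0\in\overline\TT$, then by (i) it does not lie above a circle $x=x_0+1$. Lemma~\ref{lemtube} therefore gives graphs in $\TT$ of a fixed radius through
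all points of $\TT$ near $P_0$.

If $P_0\in\overline{\mathcal C}$, then $0<\Re\sigma(P_0)<T$ by (ii) and (iii). Every point of $\mathcal C$ lies on a holomorphic curve
$\mu=\beta\cosh(\sigma/T+i\vartheta)$, and this curve stays in $\mathcal C$ as long as $0<\Re\sigma<T$. This gives graphs over $\sigma$ of a fixed radius
through all points of $\mathcal C$ near $P_0$. In both cases, $|A'(0)|$ is bounded from below.
\end{proof}

\subsection{Subsolutions and their perturbations}

We define $L$ by $L(\Re(\theta_1z),\Re(\theta_2z))=f(z)$. By (a), the assumptions of Theorem~\ref{thmreg} hold. Equation \eqref{gel} becomes
$\Re\int_If_z(Zu)\,Z\varphi\,dt=0$. The following identity provides a potential for it.

\begin{lemma}\label{lempot}
For all $\varphi,\psi\in\Cc$, we have $\Re\int_IZ_{1-\alpha}\psi\;Z_\alpha\varphi\,dt=0$.
\end{lemma}

\begin{proof}
The integral over $\R$ vanishes, since both factors are in $\L^2$ with spectrum in $[0,\infty)$. For $t\notin I$, we have
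\[
Z_\beta\varphi(t)=\frac{\Gamma(1+\beta)}\pi\int_I\big(-i(t-s)\big)^{-1-\beta}\varphi(s)\,ds .
\]
This is a real multiple of $e^{\pm i\pi(1+\beta)/2}$, the sign depending only on the side of $I$. Hence the product is purely imaginary outside $I$.
\end{proof}

Let $\mathcal S$ be the set of maps $\Phi=(Z_\alpha\varphi,Z_{1-\alpha}\psi)$ on $[a,b]$, with $\varphi,\psi\in\Cc$, such that $\Phi([a,b])\subset\UU$. It
contains $0$. Let $\mathcal X$ be the weak closure of $\mathcal S$ in $\L^2(I;\C^2)$. Since $\UU$ is bounded, $\mathcal X$ is compact and metrizable for the weak
topology. By Lemmas~\ref{lemnorm} and \ref{lempot}, every $(z,w)\in\mathcal X$ satisfies
\begin{equation}\label{lin}
z=Zu\text{ on $I$ for some }u\in\HH^{\alpha,p}_0,\qquad\Re\int_Iw\,Z\varphi\,dt=0\text{ for all }\varphi\in\Cc .
\end{equation}

\begin{lemma}\label{lempert}
Let $\Phi\in\mathcal S$, $t_0\in I$, and let $A$ be a polynomial disc in $\UU$ with $A(0)=\Phi(t_0)$. Let $J\ni t_0$ be a small enough interval, let
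$\chi:J\to[0,1]$ be smooth with compact support, and let
\[
\Theta_n(t)=A(\chi(t)e^{int})-A(0).
\]
Then, for $n$ large, there exists $\Phi_n\in\mathcal S$ such that $\Phi_n-\Phi-\Theta_n\to0$ uniformly. In particular, $\Phi_n\rightharpoonup\Phi$ and
$\lim\|\Phi_n-\Phi\|_{\L^2}^2\geq|A'(0)|^2\int\chi^2$. Finitely many such perturbations on disjoint intervals can be added.
\end{lemma}

\begin{proof}
If $J$ is small, $\Phi+\Theta_n$ takes its values in a compact subset of $\UU$ independent of $n$. Each component of $\Theta_n$ is a finite sum of terms
$\chi_k(t)e^{iknt}$, with $k\geq1$ and $\chi_k$ smooth, complex-valued and supported in $J$. For $0\leq\beta\leq1$, dominated convergence on the Fourier side gives
\[
Z_\beta\big[N^{-\beta}\Re(\chi_ke^{iNt})\big]-\chi_ke^{iNt}\longrightarrow0\quad\text{uniformly as }N\to+\infty .
\]
We add the functions in brackets, with $N=kn$, to $\varphi$ (for the first component, $\beta=\alpha$) and to $\psi$ (for the second, $\beta=1-\alpha$). This
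defines $\Phi_n$. The two limits follow from the Riemann--Lebesgue lemma, and the argument is unchanged for several disjoint intervals.
\end{proof}

\subsection{Proof of Theorem~\ref{thmwild}}

The $\L^2$-norm is lower semicontinuous on $\mathcal X$, so its points of continuity form a residual set. At such a point $\Phi$, weak convergence in
$\mathcal X$ implies strong convergence. We claim that $\Phi\in\KK$ almost everywhere.

Otherwise, there exist $\eta>0$ and $\Phi_k\in\mathcal S$ converging strongly to $\Phi$ such that the open sets $\{\dist(\Phi_k,\KK)>\eta\}$ have measure larger
than $\eta$. At each of their points, (d) provides a disc, which we make polynomial by truncating its Taylor series. By Vitali's covering theorem, we can
apply Lemma~\ref{lempert} on finitely many disjoint intervals, with cut-offs satisfying $\sum\int\chi^2>\eta$. We obtain $\Phi_k'\in\mathcal S$, at distance at
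most $1/k$ from $\Phi_k$ in $\mathcal X$, with $\|\Phi_k'-\Phi_k\|^2_{\L^2}\geq\delta^2\eta$. Then $\Phi_k'\to\Phi$ weakly but not strongly, a contradiction. \\

Next, let $J\subset I$ be an open interval with rational endpoints, let $\lambda$ be rational and let $j\in\{1,2\}$. The set
\[
\mathcal F=\{(z,w)\in\mathcal X:|\Re(\theta_jz)-\lambda|\leq1\text{ a.e. on }J\}
\]
is closed in $\mathcal X$. Suppose that it contains a nonempty open set $\mathcal O$. Then
$\mathcal R=\{\Phi(t):\Phi\in\mathcal O\cap\mathcal S,\ t\in J\}$ is a nonempty subset of $\UU$. If $P\in\mathcal R$ and $|P'-P|<\dist(P,\partial\UU)$, we apply
Lemma~\ref{lempert} to $A(\zeta)=P+\zeta(P'-P)$, with $\chi=1$ on some interval, and we find $P'\in\overline{\mathcal R}$. Hence $\overline{\mathcal R}\cap\UU$ is
open and closed in $\UU$, so it equals $\UU$. But $\overline{\mathcal R}$ lies above a strip of width $2$, which contradicts (c). Thus each of these countably many
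sets $\mathcal F$ is nowhere dense. \\

By Baire's theorem, the elements $(z,w)\in\mathcal X$ that take values in $\KK$ and belong to no set $\mathcal F$ are dense in $\mathcal X$. They accumulate at $0$,
which is not one of them, so there are infinitely many. For each of them, $w=f_z(z)$, and \eqref{lin} shows that $z=Zu$ for a weak solution $u$. Distinct
elements give distinct solutions. The functions $B_j[u]=\Re(\theta_jz)$ are bounded. Their essential oscillation on any interval is at least $1$, since $(z,w)$
belongs to no set $\mathcal F$.

Finally, $Zu\in\Sigma$ almost everywhere on $I$, and \eqref{gel} extends by density to all $\varphi\in\HH^{\alpha,p}_0$. By (b) and Taylor's formula,
\[
\LL(u+\varphi)\geq\LL(u)+c\|Z\varphi\|^2_{\L^2(I)}
\]
whenever $\|Z\varphi\|_{\L^\infty(I)}$ is small. By Lemma~\ref{lemnorm}, the last term is positive for $\varphi\neq0$. \qed

\section{Conclusion and perspectives}
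\label{sec5}

Under the growth assumptions made here, the strict Legendre condition is enough for the full interior regularity of minimizers, although it is far from
convexity. It gives no continuity for the fractional derivatives of critical points. The functional of Theorem~\ref{thmwild} displays both phenomena: it has a
minimizer, all its local minimizers are smooth, and it has infinitely many strict weak local minimizers that are regular nowhere. In particular, without
convexity, the regularity of a solution of \eqref{gel} cannot be deduced from the equation, even together with a positive second variation. \\

The following questions are not settled by our arguments:
\begin{itemize}
\item the behavior of minimizers at the endpoints $a$ and $b$;
\item their analyticity when $L$ is analytic;
\item Lagrangians depending on the position when $\alpha p\leq1$;
\item the description of all bounded operators $K$, in the framework of \cite{bot}, for which minimizers have no singular points.
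\end{itemize}

\end{document}
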